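\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark*}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bU}{\mathbf{U}}

\title{CHEX Revisited: A Short Convergence Proof for\\ Prune-and-Regrow Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prune-and-regrow training compresses a network by changing its set of active channels during a single run. For their CHEX method, Hou et al.\ state that the sub-models reach a neighborhood of stationarity at rate $O(1/\sqrt T)$. Their proof, however, tracks the gradients of both the full model and the sub-model, and it yields a leading constant of $4\sqrt2$ where the theorem claims $4$. We give a proof that tracks only the mean update. It consists of one orthogonal projection, one completed square and a telescoping sum. It establishes the claimed inequality and improves it: the constant $4$ becomes $2\sqrt2$, the factor $(1-\zeta)^{-2}$ in the gradient mask error $\zeta$ becomes $(1-\zeta^2)^{-1}$, and the limit on the learning rate no longer depends on $\zeta$. The original proof uses three conditions that its statement omits. We state them, and show by examples that none can be dropped.
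\end{abstract}

\section{Introduction}

A channel that looks unimportant early in training may become useful later. CHEX~\cite{chex} therefore stores the weights of pruned channels and periodically reactivates some of them. The theoretical result of~\cite{chex} (Proposition~1, restated there as Theorem~1) bounds the average squared gradient of the loss at the resulting sub-models.

The difficulty is that two models are involved. The loss values that telescope belong to the full model, while the gradient to be bounded belongs to the sub-model. The original proof carries both gradients to the end and converts each between its masked and unmasked forms. The standard analysis of biased SGD~\cite{biased} bounds the gradient of the full model, so a further estimate is needed to reach the sub-model. Neither route gives the constants claimed in~\cite{chex}; see Section~\ref{sec:ablation}.

We show that the norm of the full-model gradient can be left out of the argument altogether. Our contributions are:
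\begin{itemize}
\item A self-contained proof of the CHEX guarantee whose core is the three-line computation~\eqref{eq:core}. It needs no auxiliary lemma.
\item A stronger bound under weaker hypotheses than those used in the original proof, with the optimal order of dependence on $\zeta$ in the $O(1/\sqrt T)$ term.
\item Examples showing that the statement is false without a limit on the learning rate, without a lower bound on the loss, or when the mask may depend on the current sample. The original proof relies on all three restrictions.
\end{itemize}

\section{Methodology}

Let $F(\bW)=\EE_{x\sim\mathcal D}[f(\bW;x)]$ be the loss. Hou et al.\ model CHEX by the iteration
\begin{equation}\label{eq:update}
\bU_t=\bW_t\odot m_t,\qquad
\bW_{t+1}=\bW_t-\eta\,\nabla f(\bU_t;x_t)\odot m_t,\qquad t=0,\dots,T.
\end{equation}
Here $\bW_t\in\RR^d$ is the full model, $m_t\in\{0,1\}^d$ is the mask, $\bU_t$ is the sub-model, $x_t\sim\mathcal D$ is the sample, and $\odot$ is the entrywise product.

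We measure progress by the mean update direction
\[
g_t=\nabla F(\bU_t)\odot m_t .
\]
Since $g_t$ is an orthogonal projection of $\nabla F(\bU_t)$, its inner product with $\nabla F(\bU_t)$ is exactly $\|g_t\|^2$. The second moment of the update direction is also $\|g_t\|^2$, plus the variance. The gain from a step and its curvature cost are thus multiples of the same quantity, and can be subtracted directly. What remains is one cross term, caused by evaluating the gradient at $\bU_t$ instead of $\bW_t$, and completing a square removes it. The parameter $\zeta$ takes no part in this computation. It serves only to pass from $g_t$ back to $\nabla F(\bU_t)$ at the end.

\section{Theoretical Justification}

Throughout, $L,\sigma>0$, $\delta\in[0,1]$, $\zeta\in[0,1)$, and $C_0=\EE[F(\bW_0)]$ is finite. At $\zeta=1$ the bound of~\cite{chex} has a zero denominator and asserts nothing. The precise assumptions and the complete proof are in Appendix~A1.

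\begin{proposition}[Convergence Guarantee]\label{prop:main}
Let $F\ge0$ be $L$-smooth, let the stochastic gradients be unbiased with variance at most $\sigma^2$, and let $x_t$ be independent of $(\bW_t,m_t)$. Assume that applying $m_t$ changes $\bW_t$ by at most $\delta\|\bW_t\|$ and changes $\nabla F(\bU_t)$ by at most $\zeta\|\nabla F(\bU_t)\|$. If
$\eta=\frac{\sqrt{2C_0}}{\sigma\sqrt{L(T+1)}}\le\frac1{2L}$, then
\begin{align}
\frac1{T+1}\sum_{t=0}^T\EE\|\nabla F(\bW_t\odot m_t)\|^2
&\le\frac{2\sqrt2\,\sigma\sqrt{LC_0}}{(1-\zeta^2)\sqrt{T+1}}
+\frac{2L^2\delta^2}{(T+1)(1-\zeta^2)}\sum_{t=0}^T\EE\|\bW_t\|^2\label{eq:new}\\
&\le\frac{4\sigma\sqrt{LC_0}}{(1-\zeta)^2\sqrt{T+1}}
+\frac{2L^2\delta^2}{(T+1)(1-\zeta)^2}\sum_{t=0}^T\EE\|\bW_t\|^2.\label{eq:old}
\end{align}
\end{proposition}

\begin{remark*}
Bound~\eqref{eq:old} is the one claimed in~\cite{chex}, with the same learning rate and the same constants. The three conditions missing from the printed statement all occur in its proof. That proof explicitly sets $\eta\le(1-\zeta)^2/(2L)$, which implies our limit $\eta\le1/(2L)$. It discards the final loss as non-negative. It also averages over $x_t$ with $\bW_t$ and $m_t$ held fixed.

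Our limit on $\eta$ is equivalent to $T+1\ge8LC_0/\sigma^2$. For shorter runs one can take $\eta=1/(2L)$, and Theorem~\ref{thm:main} then gives~\eqref{eq:new} with the extra term $4LC_0/((1-\zeta^2)(T+1))$.
\end{remark*}

\section{Ablation Analysis}\label{sec:ablation}

This section identifies the steps that have been removed and tests the hypotheses that remain. Nothing in it is needed for the proof. We abbreviate
\[
N=T+1,\qquad S=\sigma\sqrt{LC_0/N},\qquad B=\frac{L^2\delta^2}{N}\sum_{t=0}^T\EE\|\bW_t\|^2 .
\]

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lcc@{}}\toprule
 & \textbf{Proof in \cite{chex}} & \textbf{This proof}\\\midrule
Gradient sequences summed & 2 & 1\\
Points at which the bound involving $\zeta$ is used & $\bW_t$ and $\bU_t$ & $\bU_t$\\
Treatment of the cross term & separate seven-step chain & one square\\
Limit on $\eta L$ & $(1-\zeta)^2/2$ & $1/2$\\
Bound obtained & $(4\sqrt2\,S+2B)/(1-\zeta)^2$ & $(2\sqrt2\,S+2B)/(1-\zeta^2)$\\\bottomrule
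\end{tabular}
\caption{The two proofs compared.}\label{tab:compare}
\end{table}

\noindent\textbf{Comparison with the original proof.}
Table~\ref{tab:compare} lists the differences. Hou et al.\ expand the cross term by polarization, which introduces the norm of the full-model gradient. They then remove the mask from the gain and from the curvature cost separately, so the two can be compared only under a limit on $\eta$ that depends on $\zeta$. Both steps disappear here. Their last display contains $4C_0/(\eta N)+2\eta L\sigma^2$, which at the prescribed learning rate equals $4\sqrt2\,S$ and not the stated $4S$.

\medskip\noindent\textbf{Comparison with biased SGD.}
The shortest alternative we know regards~\eqref{eq:update} as SGD with bias $b_t=g_t-\nabla F(\bW_t)$. If the bound involving $\zeta$ holds at $\bW_t$, splitting $b_t$ into active and pruned coordinates gives
\[
\|b_t\|^2\le L^2\delta^2\|\bW_t\|^2+\zeta^2\|\nabla F(\bW_t)\|^2 .
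\]
The descent argument of~\cite[Section~4]{biased} then bounds the average of $\EE\|\nabla F(\bW_t)\|^2$ by $\Psi=(2\sqrt2\,S+B)/(1-\zeta^2)$. The triangle inequality turns this into $(\sqrt\Psi+\sqrt B)^2$ for the sub-models. This route needs a bias estimate before the descent argument and a transfer after it. At $\zeta=0$ its result is at least $4B$, so it does not give~\eqref{eq:old} when $B>2S$.

\medskip\noindent\textbf{Influence of the three conditions.}
In each example below, $x$ is uniform on $\{-1,1\}$ and $\eta$ has its prescribed value. Assumptions~1--3 of~\cite{chex} hold as printed, as do two of the three conditions, and yet~\eqref{eq:old} fails.

(1) \emph{Unrestricted learning rate.} Take $f(w;x)=w^2/2+\sigma xw$ on $\RR$, with $\bW_0=1$, no pruning, and $\sigma=1/(2\sqrt N)$. Then $L=1$, $C_0=1/2$, $\delta=\zeta=0$ and $\eta=2$. Hence $\bW_{t+1}=-\bW_t-2\sigma x_t$ and $\EE\bW_t^2\ge1$ for all $t$. The bound is $\sqrt2/N$, which is less than $1$ for $N\ge2$.

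(2) \emph{Loss unbounded below.} Take $f(w;x)=1+w+xw$, with $\bW_0=0$, no pruning, $\delta=\zeta=0$ and $L=\sigma=C_0=1$. The gradient of $F$ is always $1$. The bound is $4/\sqrt N$, which is less than $1$ for $N>16$.

(3) \emph{Mask depending on the current sample.} Take $f(w;x)=\frac12(w_1+w_2-1)^2+x(w_1-w_2)$ on $\RR^2$, with $\bW_0=0$. Use the mask $(1,0)$ when $x_t=1$ and $(0,1)$ when $x_t=-1$. The constants are $L=\sigma^2=2$, $\delta=1$ and $\zeta^2=C_0=1/2$. Since $\nabla f(0;x)=(x-1,-x-1)$, the mask always keeps the zero entry, and $\bW_t=0$ for all $t$. The squared gradient of $F$ stays at $2$, while the bound tends to $0$ as $N\to\infty$.

\medskip\noindent\textbf{Influence of $\zeta$.}
Put $\rho=1-\zeta^2$ and $F(w)=\frac12(\sqrt\rho\,w_1+\zeta w_2)^2$. Use exact gradients, the constant mask $(1,0)$, and $\bW_0=(\rho^{-1/2},0)$. For $N\ge4$, Proposition~\ref{prop:main} applies with $L=\sigma=1$, $C_0=1/2$, $\delta=0$ and $\eta=N^{-1/2}$. Here $\|\nabla F(\bU_t)\|^2=(1-\eta\rho)^{2t}$, whose average is asymptotic to $1/(2\rho\sqrt N)$ as $N\to\infty$. Bound~\eqref{eq:new} equals $2/(\rho\sqrt N)$. Under our hypotheses, its first term is therefore optimal within a factor of $4$ for every $\zeta$.

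\section{Related Works}

\noindent\textbf{Analyses of masked training} fall into three groups according to where the mask acts.

(1) \emph{Masked weights.} Lin et al.~\cite{dpf} evaluate the gradient at the pruned model and update all coordinates. Assuming bounded second moments, they obtain an $O(1/\sqrt T)$ term plus a pruning error, a precursor of~\eqref{eq:old}.

(2) \emph{Masked updates.} Ajalloeian and Stich~\cite{biased} treat sparsified gradients as biased ones, and the counterpart of our factor $1-\zeta^2$ appears in their bounds. Zhang and Xie~\cite{dpsgd} bound the projected gradient of the full model in private training.

(3) \emph{Both.} Apart from~\cite{chex}, the closest work is that of Mohtashami, Jaggi and Stich~\cite{masked}. Their partial SGD contains~\eqref{eq:update}, and they already use $\|g_t\|^2$ as a measure of progress. They handle the cross term by rescaling the learning rate with an alignment coefficient, which then appears in the guarantee. Ma et al.~\cite{gap} prove a neighborhood bound for cyclic grow-and-prune schedules. Deng, Qiao and Mahdavi~\cite{submodel} study random and rolling masks through an objective averaged over masks.

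\medskip\noindent\textbf{Stochastic and inexact gradient methods} supply our tools. Summing a smoothness inequality is the standard argument for nonconvex SGD~\cite{gl}, and it is also the framework of~\cite{chex}. Gradients computed at shifted points are treated by Devolder, Glineur and Nesterov~\cite{dgn}. Absorbing a gradient error into the squared step by Young's inequality, which is what our square does, is a familiar device for inexact oracles; see, for example,~\cite{ngn}. We claim none of these ingredients as new. Our contribution is to arrange them so that the norm of the full-model gradient never has to be estimated. We know of no earlier proof of~\eqref{eq:old} with its stated constants.

\section{Conclusion}

The CHEX guarantee follows from a single descent computation for the mean update. Keeping the mask on until the last step shortens the proof, recovers the claimed constant, and gives the optimal order of dependence on $\zeta$ in the $O(1/\sqrt T)$ term.

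\section*{Appendix}

\section*{A1.\quad Convergence analysis}

\subsection*{A1.1.\quad Problem formulation and notation}

We study iteration~\eqref{eq:update}, where $\bW_0$ and the masks may be random. Norms are Euclidean, and $\EE_t$ denotes expectation conditional on $(\bW_t,m_t)$. Expectations of non-negative quantities take values in $[0,\infty]$, with $0\cdot\infty=0$.

\subsection*{A1.2.\quad Assumptions}

\begin{assumption}[\textsc{Smoothness}]\label{as:smooth}
The loss $F$ is non-negative and its gradient is $L$-Lipschitz.
\end{assumption}
Integrating $\langle\nabla F(\bW+sv)-\nabla F(\bW),v\rangle\le Ls\|v\|^2$ over $s\in[0,1]$ gives the usual form
\begin{equation}\label{eq:smooth}
F(\bW+v)-F(\bW)\le\langle\nabla F(\bW),v\rangle+\tfrac L2\|v\|^2 .
\end{equation}

\begin{assumption}[\textsc{Gradient noise}]\label{as:noise}
The sample $x_t\sim\mathcal D$ is independent of $(\bW_t,m_t)$, and for each fixed $\bW$,
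\[
\EE_x\nabla f(\bW;x)=\nabla F(\bW),\qquad \EE_x\|\nabla f(\bW;x)-\nabla F(\bW)\|^2\le\sigma^2 .
\]
\end{assumption}

\begin{assumption}[\textsc{Mask-incurred error}]\label{as:mask}
Almost surely, for each $t$,
\[
\|\bW_t-\bU_t\|\le\delta\|\bW_t\|,\qquad
\|\nabla F(\bU_t)-\nabla F(\bU_t)\odot m_t\|\le\zeta\|\nabla F(\bU_t)\| .
\]
\end{assumption}
Hou et al.\ impose these two bounds at every point of $\RR^d$, which forces $\delta=1$ as soon as one coordinate is pruned. We need them only along the trajectory.

\subsection*{A1.3.\quad Convergence analysis}

\begin{theorem}[\textsc{Convergence property}]\label{thm:main}
Under Assumptions~\ref{as:smooth}--\ref{as:mask}, every learning rate $0<\eta\le1/(2L)$ satisfies
\begin{equation}\label{eq:general}
\frac{1-\zeta^2}{T+1}\sum_{t=0}^T\EE\|\nabla F(\bU_t)\|^2
\le\frac{2C_0}{\eta(T+1)}+\eta L\sigma^2+\frac{2L^2\delta^2}{T+1}\sum_{t=0}^T\EE\|\bW_t\|^2 .
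\end{equation}
\end{theorem}

\begin{proof}
Put $g_t=\nabla F(\bU_t)\odot m_t$ and $e_t=\nabla F(\bW_t)-\nabla F(\bU_t)$, so that $\|e_t\|\le L\delta\|\bW_t\|$. Masking is an orthogonal projection, so Pythagoras' theorem and Assumption~\ref{as:mask} give
\begin{equation}\label{eq:proj}
\langle\nabla F(\bU_t),g_t\rangle=\|g_t\|^2\ge(1-\zeta^2)\|\nabla F(\bU_t)\|^2 .
\end{equation}
Given $(\bW_t,m_t)$, the direction $\nabla f(\bU_t;x_t)\odot m_t$ has mean $g_t$ and variance at most $\sigma^2$. Hence, by~\eqref{eq:smooth},
\begin{equation}\label{eq:core}
\begin{aligned}
\tfrac2\eta\bigl(\EE_tF(\bW_{t+1})-F(\bW_t)\bigr)
&\le-2\langle\nabla F(\bU_t)+e_t,\,g_t\rangle+\eta L\bigl(\|g_t\|^2+\sigma^2\bigr)\\
&\le-\tfrac32\|g_t\|^2-2\langle e_t,g_t\rangle+\eta L\sigma^2\\
&\le-\|g_t\|^2+2\|e_t\|^2+\eta L\sigma^2 .
\end{aligned}
\end{equation}
The second line uses the equality in~\eqref{eq:proj} and $\eta L\le\frac12$. The third adds the square $\frac12\|g_t+2e_t\|^2$. Move the negative terms across, so that every term is non-negative, and take expectations:
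\[
\EE\|g_t\|^2+\tfrac2\eta\,\EE F(\bW_{t+1})
\le\tfrac2\eta\,\EE F(\bW_t)+\eta L\sigma^2+2L^2\delta^2\,\EE\|\bW_t\|^2 .
\]
Chain these inequalities over $t=0,\dots,T$, drop $\EE F(\bW_{T+1})\ge0$, and divide by $T+1$. The inequality in~\eqref{eq:proj} now gives~\eqref{eq:general}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
If $C_0>0$, the prescribed $\eta$ makes each of the first two terms on the right of~\eqref{eq:general} equal to $\sigma\sqrt{2LC_0/(T+1)}$, which gives~\eqref{eq:new}. If $C_0=0$, then $\eta=0$ and $\bW_t=\bW_0$ almost surely minimizes $F$, so $\|\nabla F(\bU_t)\|\le L\delta\|\bW_t\|$ and~\eqref{eq:new} again holds. Finally, \eqref{eq:old} follows from $2\sqrt2\le4$ and $1-\zeta^2\ge(1-\zeta)^2$.
\end{proof}

\section*{A2.\quad Limitation}

Like the theorem of~\cite{chex}, our result concerns the idealized iteration~\eqref{eq:update}, without momentum. It does not bound $\EE\|\bW_t\|^2$, and it does not show that the selection rules of CHEX make $\delta$ or $\zeta$ small. Section~\ref{sec:ablation} shows that some limit on $\eta L$ is necessary, but we do not claim that $1/2$ is the largest possible one.

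\end{document}
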